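# Generic identifiability in sensor networks with nonlinear multi-node measurements

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies when the states and biases of a sensor network are determined by nonlinear measurements that each involve $r\ge2$ nodes. Each of the $n$ nodes has $d$ unknown parameters. All measurements follow one law, which can be any quotient of analytic functions. We show that the question is governed by the linear problem of estimating additive biases. Suppose that more than $k$ nodes can fill each role in a measurement and that, for up to $k+\varepsilon n$ node failures, the problem with constant biases gains at most one degree of freedom per $k$ failures. If $k$ is large in terms of $r,d,\varepsilon$ alone, then for every law and almost all parameters the available measurements locally determine the missing ones. For rational laws they do so uniquely, provided that constant phase biases are also identifiable. When every node has one role, a single linear test is necessary and sufficient for the local property to hold under all laws, up to a polynomial change in $d$. As an application, for fixed $r$ and $d$ and with $N$ nodes per role, $N\log N+O(N\log\log N)$ random measurements suffice for all laws at once.

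## I. Introduction

A network of uncalibrated sensors must infer its state and its calibration errors from the same data. Shi, De Persis, Tesi and Monshizadeh [1] considered the measurements $z_{ij}=x_j-x_i+w_i$ on a connected undirected graph. They proved that arbitrary biases $w_i$ are identifiable exactly when the graph is not bipartite, and they proposed biased ranges and angles as a direction for further work. Such measurements are nonlinear. They can also involve more than two nodes, as the angle between two targets or a time difference of arrival does.

Nonlinear laws have mostly been treated one at a time. Cros et al. [2] characterized local identifiability from ranges with clock biases. Villányi [3] proved that $d(d+1)$-connectivity suffices for unbiased distances in $\mathbb R^d$, and Garamvölgyi [4] extended his method to 1-extendable graph matroids. Connectivity $O(d^3)$ suffices for matrix completion in rank $d$ [5]. All these results concern pairwise measurements.

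The closest work for larger groups of nodes is that of Cruickshank, Mohammadi, Nixon and Tanigawa [6]. They set up a rigidity theory for polynomial measurements on hypergraphs. They proved a packing condition for multilinear forms, and global criteria for determinants and tensor products. Hamaguchi and Tanigawa [7] showed that $N\log N+O(N\log\log N)$ random entries determine a generic tensor of side $N$ with fixed order and CP rank. Conditions specific to the Tucker format appear in [8].

*Our contribution.* We give conditions on the measurement pattern that do not refer to the law. All results concern noise-free data and generic parameters.

- If the linear problem of [1], extended to $r$ nodes, is sufficiently resilient to node failures, then under every law the pattern is locally as informative as the complete one (Theorem 1). For $r=3$, tolerance of a fixed number of failures, however large, is not enough (Proposition 1).
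- If every node has one role, the linear problem with polynomial biases is the hardest of all laws, up to a change in the number of parameters (Theorem 2).
- For rational laws, the only further obstruction to global uniqueness comes from phase biases (Theorem 3).
- For fixed $r,d$ and roles of equal size, random patterns work for all laws at the coupon-collector threshold, and some patterns of linear size do too (Theorem 4). This extends the bound of [7], with a larger second-order constant, to every tensor network format of bounded size and ranks.

The main new step replaces the first-order perturbations of most nodes by vector fields, which then solve the linear bias problem. The count behind it borrows random orderings from [3] and random seeds from [5]. The passage from vertex redundancy to global uniqueness goes back to Tanigawa [9] for distances.

Sections II and III contain the preliminaries and the problem. Sections IV and V treat local and global identifiability, and Section VI treats random patterns.

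## II. Preliminaries

### A. Notation

*Generic* means outside a set of Lebesgue measure zero. We call a function on a connected open set *meromorphic* if it is a quotient of two functions that are real analytic outside finitely many affine subspaces of codimension at least two. Rational functions are meromorphic, and so are Euclidean distances in dimension at least two.

Meromorphic functions form a field closed under differentiation, and a nonzero one vanishes only on a null set. Fixing generic values of some variables leaves a meromorphic function of the others.

### B. Measurement patterns

Fix $r\ge2$. A set $V$ of $n$ nodes is covered by *role sets* $V_1,\dots,V_r$, any two of which are equal or disjoint. The roles are *dedicated* if these sets are pairwise disjoint.

Let $\bar E$ be the set of tuples $e=(v_1,\dots,v_r)\in V_1\times\dots\times V_r$ with distinct entries. A *pattern* $H$ is given by a set $E\subseteq\bar E$ of *edges*. The pattern $H-T$ is obtained by deleting the nodes of $T$ and all edges that meet them.

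A *slot* is a pair $(v,l)$ with $v\in V_l$. An edge passes through this slot if $v_l=v$. A *sunflower* at the slot is a set of edges through it, any two of which share only the node $v$. Removing $v$ from these edges leaves the *petals*.

### C. Two auxiliary results

**Lemma 1.** *Let $P(x,y)$ be a meromorphic matrix. There is a meromorphic matrix $Q(x)$ such that $\{c:P(x,\cdot)c=0\}=\ker Q(x)$ for generic $x$. Moreover, if $b(x,y)$ is meromorphic and $P(x,\cdot)c=b(x,\cdot)$ has a solution $c$ for a set of $x$ of positive measure, then $P\xi=b$ for some meromorphic $\xi(x)$.*

*Proof.* Stack $P(x,y_1),\dots,P(x,y_t)$ into a matrix $Q_t$. Its generic rank is bounded and nondecreasing in $t$. Hence, for some $t$, we have $\ker Q_t\subseteq\ker P(x,y)$ generically. Fixing generic $y_1,\dots,y_t$ gives $Q$.

Apply this to $[P\ \ b]$. The equation becomes a finite linear system with coefficients meromorphic in $x$, and its solvability is decided by minors. ■

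We often combine Lemma 1 with Fubini's theorem as follows. Suppose that a finite-dimensional space is determined by some variables, and contains a vector that violates a linear condition for generic values of a new variable. Then imposing the condition generically lowers the dimension. Lemma 1 expresses the conditions used below through ranks, so the exceptional sets are measurable.

For extension fields $L_1,\dots,L_r$ of an algebraically closed field $\Omega$, write $L_1\cdots L_r$ for the fraction field of the domain $L_1\otimes_\Omega\dots\otimes_\Omega L_r$.

**Lemma 2.** *For every vector $h$ over $L_1\cdots L_r$ there is a least tuple of intermediate fields $\Omega\subseteq K_l\subseteq L_l$ such that $h$ is a vector over $K_1\cdots K_r$.*

*Proof.* Fix $l$, and let $R$ be the tensor product of the other factors. The pairs $(a,b)$ over $L_l\otimes R$, with $b$ scalar and $a=bh$, form an $L_l$-vector space. It is spanned by pairs over $K\otimes R$ exactly when $h$ is a fraction over $K\otimes R$. A linear subspace has a least field of definition [10, Ch. II, §8], which we take as $K_l$. Every admissible tuple contains $(K_1,\dots,K_r)$.

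It remains to show that this tuple is admissible. Given any representation $h=a/b$, write also $h=a_0/b_0$ over $K_l\otimes R$. In the $l$th factor of $ab_0=ba_0$, apply a $K_l$-linear map $L_l\to K_l$ that does not annihilate $b$. This moves the $l$th factor of $(a,b)$ into $K_l$ and does not enlarge the others. Do this for $l=1,\dots,r$. ■

## III. Problem formulation

Node $v$ has an unknown parameter $\theta_v\in X$, which collects its state and its biases. There is also an unknown common parameter $\mu\in X_0$. The sets $X,X_0\subseteq\mathbb R^d$ are open and connected, and unused coordinates are allowed. Each edge provides the measurement

$$z_e=f(\mu;\theta_{v_1},\dots,\theta_{v_r}).\tag{1}$$

A *law with $d$ parameters* is any meromorphic map $f:X_0\times X^r\to\mathbb R^m$. We assume neither symmetry nor nondegeneracy. One example is the biased time difference of arrival $\mu(\|p_i-p_j\|-\|p_i-p_h\|)+w_j-w_h$.

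**Definition 1.** The pattern $H$ is *locally complete* for $f$ if, for generic $(\mu,\theta)$, the Jacobians of $(z_e)_{e\in E}$ and $(z_e)_{e\in\bar E}$ have the same kernel. It is *globally complete* for a rational law $f$ if every $z_e$, $e\in\bar E$, is a rational function of $(z_e)_{e\in E}$.

By the constant rank theorem, local completeness means that near generic parameters, agreement on $E$ forces agreement on $\bar E$. Global completeness gives the same conclusion for all competing parameters at which the measurements are defined. In both cases, a state or bias that the complete pattern identifies is already identified by $H$.

*Problem formulation.* Find conditions on $H$ that make it complete for all laws with $d$ parameters.

Our conditions refer to the *linear bias problem*

$$z_e=w_{v_1,1}+\dots+w_{v_r,r},\qquad e\in E,\tag{2}$$

which has one unknown per slot. By a *solution* of (2) we mean a solution with $z=0$. It is *trivial* if it is constant on each role. When no role set is empty, the trivial real solutions form a space of dimension $r-1$. Let $\nu(T)$ be the dimension of the space of all real solutions on $H-T$.

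The model of [1] is (2) with $V_1=V_2=V$, both orientations of each link, $w_{i,1}=w_i-x_i$ and $w_{j,2}=x_j$. There $\nu(\emptyset)=1$ exactly when the graph is connected and not bipartite.

**Definition 2.** Let $k\ge1$ be an integer and $0<\varepsilon\le1$.

1. $H$ is *$k$-robust* if all $|V_l|>k$, and $\nu(T)=r-1$ whenever $|T|<k$.
2. $H$ is *$(k,\varepsilon)$-resilient* if all $|V_l|>k$, and $\nu(T)\le r-1+|T|/k$ whenever $|T|\le k+\varepsilon n$.
3. $H$ is *phase-identifiable* if every solution of (2) with values in $\mathbb R/\mathbb Z$ is trivial.

Resilience implies robustness. Phase-identifiability extends to values in any abelian group, because characters separate points.

Phase-identifiability holds if the role sets are nonempty and (2) has nullity $r-1$ over $\mathbb R$ and over every $\mathbb F_p$. Indeed, the quotient of the integer lattice by the rows of (2) is then free of rank $r-1$. Its natural surjection onto $\mathbb Z^r/\mathbb Z(1,\dots,1)$ is therefore an isomorphism.

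**Lemma 3.** *In a $k$-robust pattern, every slot has a sunflower with at least $k/(r-1)$ petals.*

*Proof.* Otherwise the petals of a maximal sunflower form a set $T$ with $|T|<k$. No edge of $H-T$ passes through the slot. The indicator of the slot is then a nontrivial solution. ■

Throughout, we put

$$D=rd^2,\qquad k_0(\varepsilon)=4r^2\,(8r^3d^2/\varepsilon)^r\ \ge\ 256\,r^8d^4.$$

## IV. Local identifiability

### A. Reduction to the linear problem

Fix a law and a generic $\mu$, and put $A_0=\partial f/\partial\mu$. Let $A_l$ consist of a maximal set of columns of $\partial f/\partial x_l$ that are independent over the meromorphic functions of $x_l$. It has $d_l\le d$ columns, and

$$\partial f/\partial x_l=A_l(x_1,\dots,x_r)\,C_l(x_l)$$

with $C_l$ meromorphic. When $l$ is fixed, we write the arguments as $(x,y)$, where $x=x_l$ and $y\in X^{r-1}$. By Lemma 1, for generic $x$ the identity $A_l(x,\cdot)u=0$ forces $u=0$.

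Write $\theta_e=(\theta_{v_1},\dots,\theta_{v_r})$. A *flex* consists of vectors $u_0\in\mathbb R^d$ and $u_{v,l}\in\mathbb R^{d_l}$ such that

$$A_0(\theta_e)u_0+\sum_{l=1}^rA_l(\theta_e)u_{v_l,l}=0,\qquad e\in E.\tag{3}$$

Every kernel vector $(\dot\mu,\dot\theta)$ of the Jacobian gives a flex, with $u_0=\dot\mu$ and $u_{v,l}=C_l(\theta_v)\dot\theta_v$.

In this section a *field* for role $l$ is a meromorphic map $\xi:X\to\mathbb R^{d_l}$. Let $\mathcal V_l(y)$ be the space of fields for which $A_l(\cdot,y)\xi(\cdot)$ lies in the real span of the columns of the matrices $A_j(\cdot,y)$, $0\le j\le r$, $j\ne l$. Let $\mathcal W_l$ be the space of fields that belong to $\mathcal V_l(y)$ for generic $y$.

**Lemma 4.**

1. *For generic $x,y_1,\dots,y_d$, we have $\bigcap_i\ker A_l(x,y_i)=0$.*
2. *We have $\dim\mathcal W_l\le D$, and $\bigcap_{i=1}^{2D}\mathcal V_l(y_i)=\mathcal W_l$ for generic $y_1,\dots,y_{2D}$.*

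*Proof.* 1) Each new $y_i$ lowers the dimension of the intersection until it is zero.

2) By 1), the map $\xi\mapsto(A_l(\cdot,y_i)\xi)_{i\le d}$ is injective. On $\bigcap_{i\le d}\mathcal V_l(y_i)$, each of its $d$ components lies in a space of dimension at most $rd$. This intersection therefore has dimension at most $D$. It generically contains any given finite-dimensional subspace of $\mathcal W_l$, so $\dim\mathcal W_l\le D$.

By Lemma 1 with the variables exchanged, a fixed $\xi\notin\mathcal W_l$ belongs to $\mathcal V_l(y)$ only for a null set of $y$. Thus each further $y_i$ lowers the dimension until $\mathcal W_l$ is reached. At most $d+D\le2D$ points are needed. ■

Call a flex *trivial* if there are $\xi_l\in\mathcal W_l$ such that

$$A_0u_0+\sum_lA_l\,\xi_l(x_l)=0\ \text{ on }X^r,\qquad u_{v,l}=\xi_l(\theta_v)\ \text{ for all slots}.\tag{4}$$

A trivial flex satisfies (3) on all of $\bar E$. Hence $H$ is locally complete if all flexes are trivial for generic $\theta$.

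For $T\subseteq V$ we define a *lifted system*. Its unknowns are $u_0$, a vector $u_{v,l}$ for each slot with $v\in T$, and a field $\xi_{v,l}\in\mathcal W_l$ for each slot with $v\notin T$. Its equations come from (3) by *freeing* every node $v\notin T$. This means that $\theta_v$ becomes a variable $x_v$, that $u_{v,l}$ becomes $\xi_{v,l}(x_v)$, and that the equation must hold identically.

For $U\subseteq V$, let $S_T(U)$ be the solution space of the subsystem formed by $u_0$, the unknowns at the nodes of $U$, and the edges inside $U$. It depends on $\theta$ only through the nodes of $T\cap U$.

The spaces $\mathcal W_l$ are fixed and finite-dimensional, so a generic $\theta_v$ can always be substituted back for $x_v$. A flex *lifts outside $T$* if it arises in this way from an element of $S_T(V)$. Every flex lifts outside $V$.

**Lemma 5.** *Let $H$ be $k$-robust with $k\ge k_0(\varepsilon)$, and let $\theta$ be generic. Every flex lifts outside a set $T$ that satisfies*

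$$3\,|T\cap Y|\le4r\dim S_T(V\setminus Y)+\varepsilon|Y|\qquad\text{for all }Y\subseteq V.\tag{5}$$

*Proof.* Take a minimal set $T$ outside which the flex lifts, and let $\sigma\in S_T(V)$ be a lift. Fix $Y$ and put $p=\varepsilon/(8r^2D)$. Declare each node of $Y$ a *seed* independently with probability $p$. Starting from $V\setminus Y$, insert the seeds, and then the other nodes of $Y$ in uniformly random order.

Fix at each slot a sunflower as in Lemma 3. It has at least $4rp^{-r}$ petals. Call a petal *early* if all its nodes are seeds or lie outside $Y$. Call $v\in Y$ *regular* if it is not a seed and each of its slots has at least $2D$ early petals.

The number of early petals at a slot dominates a binomial variable of mean at least $4r/p\ge4D$. By Chebyshev's inequality, it is below $2D$ with probability at most $p/r$. Thus $v$ is regular with probability at least $1-2p\ge3/4$.

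When $v$ is added to the current set $U$, consider the restriction map

$$S_T(U\cup\{v\})\longrightarrow S_T(U).\tag{6}$$

Its kernel has dimension at most $rD$. If $v$ is regular, the kernel is zero by Lemma 4(1). The expected dimension of the kernel is therefore at most $2prD=\varepsilon/(4r)$.

We claim that, for $v\in T\cap Y$, the map (6) fails to be surjective with probability at least $3/(4r)$.

Given values of the other unknowns, say that a field *fits* an edge through $(v,l)$ if the equation of the edge holds when $v$ is also freed and this field is used. Suppose that, relative to $\sigma$, every slot $(v,l)$ of $v$ had a field in $\mathcal W_l$ fitting all its edges. By Lemma 4(1), this field would take the value $u_{v,l}$ at $\theta_v$. The flex would then lift outside $T\setminus\{v\}$, contrary to minimality. Fix a slot $(v,l)$ that has no such field.

Condition on a choice of seeds that makes $v$ regular, and take $2D$ sunflower edges at this slot with early petals. By Lemma 4, at most one field fits all of them, and such a field lies in $\mathcal W_l$. Hence there is an edge $e$ through the slot such that no field fits $e$ together with these $2D$ edges. With conditional probability at least $1/r$, the node $v$ is the last node of $e$ to be inserted.

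In that event, $S_T(U)$ has an element relative to which no field fits all edges through $(v,l)$ inside $U\cup\{v\}$. The restriction of $\sigma$ is one. Although $\sigma$ depends on $\theta_v$, the existence of such an element is a property that does not involve $\theta_v$. By Lemma 1, any fixed such element extends to $v$ only for a null set of values of $\theta_v$. There are finitely many choices of $(T,U,v,l)$. So, for generic $\theta$, the map (6) is not surjective whenever the property holds. This proves the claim.

Adding the expected changes of dimension gives

$$0\le\dim S_T(V)\le\dim S_T(V\setminus Y)+\frac{\varepsilon}{4r}|Y|-\frac3{4r}|T\cap Y|.\qquad■$$

**Lemma 6.** *Under the assumptions of Lemma 5, a flex that lifts outside a set $T$ with $|T|\le4r^3d^3$ is trivial.*

*Proof.* For $v\notin T$, consider the function $w_{v,l}=A_l\,\xi_{v,l}(x_l)$ on $X^r$, and add $A_0u_0$ when $l=1$. These functions solve (2) on $H-T$. Since $|T|<k$, they are constant on each role. The map $\xi\mapsto A_l\xi$ is injective, so $\xi_{v,l}=\xi_l$ does not depend on $v\notin T$. The identity in (4) follows.

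By Lemma 3, each slot $(v,l)$ with $v\in T$ has $d$ petals that avoid $T$. Both $u_{v,l}$ and $\xi_l(\theta_v)$ solve the corresponding equations. They coincide by Lemma 4(1). ■

### B. Condition for local completeness

**Theorem 1.** *A $(k,\varepsilon)$-resilient pattern with $k\ge k_0(\varepsilon)$ is locally complete for every law with $d$ parameters. Moreover, for generic parameters all its flexes are trivial.*

*Proof.* Take a flex and the set $T$ of Lemma 5. With $Y=V$, inequality (5) reads $3|T|\le4rd+\varepsilon n$. Thus the resilience bound applies to $T$.

Consider an element of $S_T(V\setminus T)$ with $u_0=0$. Its functions $A_l\xi_{v,l}$ solve (2) on $H-T$, so they are determined by those at $\nu(T)$ suitable slots. Therefore

$$\dim S_T(V\setminus T)\le d+D\,\nu(T).$$

Now (5) with $Y=T$ gives

$$|T|\le2r\Big(d+D(r-1)+\frac{D|T|}{k}\Big)\le2r^2D+\frac{|T|}{2}.$$

Hence $|T|\le4r^3d^2$, and Lemma 6 applies. ■

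Robustness is the direct counterpart of the connectivity assumptions in [3]–[5]. It cannot replace resilience in Theorem 1.

**Proposition 1.** *For $r=3$ and every $k$, some $k$-robust pattern with dedicated roles is not locally complete for the law $f(x,y,z)=x_1y_1z_1+x_2y_2z_2$, which has $d=2$.*

*Proof.* Let $Q=\{0,\dots,(2k+1)^k\}^{k+1}$. Each role set consists of $2k+1$ copies of $Q$. Join all copies of $(a,b,a+b)$ whenever $a,b,a+b\in Q$. For $i=1,\dots,2k+1$, add one extra edge on the $i$th copies of $(g_i,0,0)$, where $g_i=(1,i,\dots,i^k)$. The extra edges are disjoint.

Delete at most $k$ nodes. Edges of the first kind force all remaining copies of a point in a role to carry the same bias. Up to a trivial solution, they also force

$$w_{a,1}=w_{a,2}=-w_{a,3}=\langle\alpha,a\rangle\tag{7}$$

for some $\alpha\in\mathbb R^{k+1}$. At least $k+1$ extra edges survive, and each gives $\langle\alpha,g_i\rangle=0$. By Vandermonde's determinant, $\alpha=0$. Thus the pattern is $k$-robust.

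For $j=1,2$, perturb the $j$th coordinate of every node at the relative rate (7), using a vector $\alpha_j$. Measurements of the first kind are unchanged to first order. The extra edges impose $2k+1$ linear conditions on $2k+2$ unknowns, so some nonzero pair $(\alpha_1,\alpha_2)$ satisfies them.

On a copy of $(a,0,0)$, the measurement changes at the rate $\sum_j\langle\alpha_j,a\rangle x_jy_jz_j$. For generic parameters, this vanishes on two disjoint copies only if both inner products vanish. So some unobserved measurement changes. ■

### C. A necessary and sufficient test for dedicated roles

Assume that the roles are dedicated. Give each node a known label $t_v\in\mathbb R$. Let its bias be an unknown polynomial $b_v$ in the labels of the other $r-1$ participants, so that

$$z_e=\sum_{v\in e}b_v(t_{e\setminus v}).\tag{8}$$

**Definition 3.** $H$ is *$q$-calibratable* if all $|V_l|>q$ and, for some distinct labels, any polynomials of degree at most $q$ that make (8) vanish on $E$ also make it vanish on $\bar E$.

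For given labels, this is a comparison of two matrix ranks. The property passes to smaller $q$.

If $H$ is $q$-calibratable with $q\ge1$ and $v\in V_l$, then $H-v$ is $(q-1)$-calibratable. To see this, take a solution on $H-v$, multiply every term of (8) by $t_{v_l}-t_v$, and put $b_v=0$. In particular, a $k$-calibratable pattern is $k$-robust.

The next proof places the nodes on curves. For related specializations of pairwise rigidity matrices, see [11].

**Lemma 7.** *Let $H$ be $(d-1)$-calibratable, and choose $d$ anchor nodes in each role set. For generic $\theta$, a flex that has $u_0=0$ and vanishes at the anchors is zero.*

*Proof.* Choose balls $O_1,\dots,O_r$ such that all $A_l$ are analytic on their product. Let $\gamma_l:(0,1)\to O_l$ be a polynomial curve that passes, at $d$ fixed times, through $d$ generic points near the centre of $O_l$. Put

$$\tilde A_l(s_1,\dots,s_r)=A_l(\gamma_1(s_1),\dots,\gamma_r(s_r)).$$

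Set $s_l$ equal to one of the fixed times, and all other $s_j$ equal to $s$. By Lemma 4(1), the columns of $\tilde A_l$ are independent functions of $s$. The Wronskian criterion, applied to the span of the entries of each row, then gives a point $\tau\in(0,1)^r$ with the following property:

(J) For every $u\ne0$, the function $\tilde A_lu$ has at $\tau$ a nonzero derivative of order at most $d-1$ in the variables other than $s_l$.

This is a full-rank condition on an analytic matrix. Hence a generic $\tau$ satisfies it for all $l$.

Suppose that the lemma fails. Then the anchored system has deficient column rank identically in $\theta$. Substitute $\theta_v=\gamma_l(\tau_l+\lambda t_v)$ for $v\in V_l$. The system has a nonzero solution $u(\lambda)$ in power series of $\lambda$. For $v\in V_l$, put

$$B_v=\tilde A_l(\tau+\lambda s)\,u_{v,l}(\lambda)\big|_{s_l=t_v}.$$

This is a power series in $\lambda$ whose coefficients are polynomials in the other $s_j$.

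Suppose that $u_{v,l}$ starts with $\lambda^o\bar u$, where $\bar u\neq0$. The coefficient of $\lambda^{o+j}$ in $B_v$ has degree at most $j$. Its part of degree $j$ is the $j$th Taylor term of $\tilde A_l\bar u$ at $\tau$ in the variables other than $s_l$. By (J), $B_v$ is nonzero, and its lowest nonzero coefficient has degree at most $d-1$.

Take the lowest power of $\lambda$ that occurs in any $B_v$, and let $b_v$ be its coefficient. These vector polynomials have degree at most $d-1$ and are not all zero. They are zero at the anchors, and they make (8) vanish on $E$. By calibratability, (8) vanishes on $\bar E$. Taking all participants except $v$ among the anchors shows that $b_v$ vanishes on a grid of side $d$. So every $b_v$ is zero, a contradiction. ■

**Theorem 2.** *Let $H$ have dedicated roles.*

1. *If $H$ is $k$-calibratable with $k\ge k_0(1)$, then the conclusions of Theorem 1 hold for every law with $d$ parameters.*
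2. *If all $|V_l|>k$, and $H$ is locally complete for every polynomial law with $1+\binom{k+r-1}{r-1}$ parameters, then $H$ is $k$-calibratable, with generic labels.*

*Proof.* 1) Take a flex and the set $T$ of Lemma 5, with $\varepsilon=1$. Suppose that $T$ contains a set $Y$ of $4r^3d^3+1$ nodes. The pattern $H-Y$ is $(d-1)$-calibratable. Choose anchors in it.

Consider an element of $S_T(V\setminus Y)$ in which $u_0$ and the unknowns at the anchors are zero. Substituting generic values for the free variables gives a flex of $H-Y$, which is zero by Lemma 7. So the element itself is zero. It follows that

$$\dim S_T(V\setminus Y)\le d+rdD\le2r^2d^3.$$

Then (5) gives $|Y|\le4r^3d^3$, a contradiction. Hence $|T|\le4r^3d^3$, and Lemma 6 applies.

2) Equation (8) is a polynomial law whose node parameters are the label and the coefficients of $b_v$. Apply local completeness to the perturbations that fix the labels. ■

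For fixed $r$, the number of parameters in 2) is polynomial in $d$ when $k=k_0(1)$. In this sense, (8) characterizes the patterns with dedicated roles that are locally complete for all laws.

## V. Global identifiability

### A. From phases to arbitrary groups

Global ambiguities can involve noncommutative symmetries. The following lemma shows that phases detect them. Its commutator step is standard for subdirect products [12].

**Lemma 8.** *Let $H$ be phase-identifiable, with an edge through every slot. Attach to each slot an element $\psi_{v,l}$ of a group $G_l$, so that the elements along one edge are all the identity. Then the subgroup $\Lambda$ generated by the tuples $(\psi_{v_1,1},\dots,\psi_{v_r,r})$, $e\in E$, contains these tuples for all $e\in\bar E$.*

*Proof.* We may assume that the $\psi_{v,l}$ generate $G_l$. Then $\Lambda$ projects onto each $G_l$. We show that $\Lambda$ equals $G=\prod_lG_l$.

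For two roles $l\ne j$, join two of their slots if an edge passes through both. This bipartite graph is connected. Otherwise, opposite nonzero constants on the two sides of one component would give a nontrivial solution of (2).

By Goursat's lemma, the image of $\Lambda$ in $G_l\times G_j$ is a fibre product over a common quotient. In this quotient, the images of the elements $\psi$ are constant along the connected graph, and hence are the identity. So the quotient is trivial, and $\Lambda$ projects onto $G_l\times G_j$.

Given $a_2,\dots,a_r\in G_1$, choose $g_j\in\Lambda$ with first coordinate $a_j$ and $j$th coordinate $1$. Their iterated commutator is $([a_2,\dots,a_r],1,\dots,1)$. The same works in every coordinate. Thus $\Lambda$ contains the $(r-1)$th term of the lower central series of $G$.

The images of the $\psi_{v,l}$ in the abelian group $G/\Lambda[G,G]$ solve (2) and vanish on one edge. So they all vanish, and $\Lambda[G,G]=G$. A subgroup of a nilpotent group that maps onto the abelianization is the whole group. Hence $\Lambda=G$. ■

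### B. Condition for global completeness

**Theorem 3.** *Suppose that $H$ is $(2k,\varepsilon)$-resilient with $k\ge k_0(\varepsilon)$, or that it has dedicated roles and is $2k$-calibratable with $k\ge k_0(1)$. If $H$ is phase-identifiable, then it is globally complete for every rational law with $d$ parameters. For $d\ge2r$, the converse also holds.*

*Proof.* The pattern $H$ and all patterns $H-v$ satisfy the hypothesis of Theorem 1 or of Theorem 2(1). For resilience, this uses $(|T|+1)/(2k)\le|T|/k$ when $T\ne\emptyset$, and the integrality of $\nu$ when $T=\emptyset$.

*Step 1: deleting a node.* Let $\rho$ and $\rho_v$ be the generic Jacobian ranks of $H$ and $H-v$. Let $c_v$ be the rank of the $d$ columns that belong to $v$. By Lemma 4(1), this rank is already attained on any $d$ sunflower edges at each slot of $v$. We claim that

$$\rho=\rho_v+c_v.\tag{9}$$

It suffices to show that every kernel vector for $H-v$ extends to one for $H$. Such a vector gives a trivial flex, with fields $\xi_l$. Consider the system

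$$C_l(x)\,c=\xi_l(x)\qquad\text{for all roles }l\text{ of }v$$

in the unknown $c\in\mathbb R^d$. It is solvable at $x=\theta_j$ for every other node $j$ in the role set of $v$, and there are at least $rD$ such nodes.

The tuples $(\xi_l)$ range over a space of dimension at most $rD$. Each tuple admits either a meromorphic solution $c(x)$, or solutions only on a null set. Thus solvability at $rD$ generic points implies meromorphic solvability. The system is therefore solvable at the generic point $\theta_v$. By (4), its solution is the required extension.

*Step 2: a second solution gives correspondences.* Treat the $\kappa=d(n+1)$ coordinates of $(\mu,\theta)$ as indeterminates. Let $F\subseteq L=\mathbb R(\mu,\theta)$ be the subfield generated by the observed measurements. By the Jacobian criterion, $F$ has transcendence degree $\rho$, and all other measurements are algebraic over $F$.

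Suppose that a component of one of them is not in $F$. Let $\Omega\supset L$ be algebraically closed and of infinite transcendence degree. There is an $F$-embedding $L\to\Omega$ that moves this component to a different conjugate, and sends a transcendence basis of $L/F$ to elements algebraically independent over $L$.

Let $(\mu',\theta')$ be the image of $(\mu,\theta)$. The two tuples give equal measurements on $E$, but not on $\bar E$. Each has algebraically independent coordinates, and together they have transcendence degree $2\kappa-\rho$.

For a node or an edge $U$, let $F_U$ be the algebraic closure of the field generated over $\mathbb R$ by $\mu,\mu'$ and all $\theta_j,\theta'_j$ with $j$ outside $U$. The two tuples share the measurements of $H-v$, so

$$\operatorname{trdeg}F_v\le2(\kappa-d)-\rho_v.$$

By (9), the pair $(\theta_v,\theta'_v)$ has transcendence degree at least $2d-c_v$ over $F_v$.

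Let $e$ be an edge containing $v$. Each slot of $v$ has $d$ petals disjoint from $e$. Their edges give equations for $\theta'_v$ over $F_e(\theta_v)$ whose Jacobian has rank $c_v$ at $\theta'_v$. So $\theta'_v$ has transcendence degree at most $d-c_v$ over $F_e(\theta_v)$. The same holds with the two tuples exchanged.

Since $F_e\subseteq F_v$, it follows that the pair has transcendence degree exactly $2d-c_v$ over both fields. Moreover, each of $\theta_v$ and $\theta_v'$ has transcendence degree $d$ over $F_v$.

Let $\Gamma_v\subseteq\Omega^d\times\Omega^d$ be the smallest variety defined over $F_v$ that contains $(\theta_v,\theta'_v)$. It is irreducible and projects dominantly to both factors. By equality of dimensions, it is also the smallest such variety over $F_e$.

The joint transcendence degree over $F_e$ of the pairs with $v\in e$ is at least $\sum_{v\in e}\dim\Gamma_v$. These pairs therefore form a generic point of the irreducible variety $\prod_{v\in e}\Gamma_v$. Consequently, for every $e\in E$,

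$$f(\mu;x_1,\dots,x_r)=f(\mu';x'_1,\dots,x'_r)\quad\text{on }\Gamma_{v_1}\times\dots\times\Gamma_{v_r}.\tag{10}$$

*Step 3: all tuples satisfy (10).* Let $(K_l)$ and $(K'_l)$ be the subfields of the $\Omega(x_l)$ that Lemma 2 attaches to $f(\mu;\cdot)$ and $f(\mu';\cdot)$. The two projections of $\Gamma_v$ embed $K_l$ and $K'_l$ into $\Omega(\Gamma_v)$.

Apply Lemma 2 to the two sides of (10), for an edge through $(v,l)$. It shows that the two images coincide. This defines an $\Omega$-isomorphism $\phi_{v,l}:K'_l\to K_l$. For any $e\in\bar E$, identity (10) holds exactly when $(\phi_{v_1,1},\dots,\phi_{v_r,r})$ carries $f(\mu';\cdot)$ to $f(\mu;\cdot)$.

Fix an edge $(a_1,\dots,a_r)$, and put $\psi_{v,l}=\phi_{v,l}\phi_{a_l,l}^{-1}$. The group $\prod_l\operatorname{Aut}(K_l/\Omega)$ acts on $K_1\cdots K_r$. The stabilizer of $f(\mu;\cdot)$ contains the $\psi$-tuples of all edges. By Lemma 8, it contains those of all $e\in\bar E$.

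Hence (10) holds for all $e\in\bar E$. Evaluating it at the points $(\theta_v,\theta'_v)$ shows that all measurements agree, a contradiction.

*Converse.* Let each node carry one complex number per role, and let $f$ be the product of the $r$ numbers involved. Given a nontrivial solution $w$ of (2) in $\mathbb R/\mathbb Z$, multiply these numbers by $e^{2\pi i w_{v,l}}$. This preserves every observed measurement and changes some unobserved one. ■

**Remark 1.** Let a planar sensor $i$ report $\tan(\angle jih+w_i)$, where $\angle jih$ is the signed angle between two targets and $w_i$ is an offset. This law is rational in the positions and in $\tan w_i$. The complete pattern determines $w_i$ modulo $\pi$, because signed angles add. So every pattern with $V_1=V_2=V_3$ that meets the conditions of Theorem 3, including phase-identifiability, generically determines all offsets modulo $\pi$. No sensor needs to be unbiased.

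## VI. An example of use: random patterns and tensor completion

**Theorem 4.** *For all $r$ and $d$ there is a constant $C$ such that the following holds when every role set has $N$ nodes.*

1. *Let $E$ consist of at least $N\log N+CN\log\log N$ independent uniform draws from $\bar E$. With probability tending to one as $N\to\infty$, the pattern is simultaneously locally complete for all laws with $d$ parameters and globally complete for all rational ones.*
2. *For large $N$, some pattern with at most $CN$ edges has the same properties.*

*Proof.* Put $\varepsilon=1/(8r^2)$ and fix any $k$. By Theorems 1 and 3, it suffices to establish $(k,\varepsilon)$-resilience and phase-identifiability. Both properties survive the addition of edges. For large $N$, the relevant sets satisfy $|T|\le N/(4r)$. The constants below depend only on $r$ and $k$.

*Step 1: solutions are nearly trivial.* We use a rank-growth argument with a union bound over primes, in the spirit of [13]. Fix $T$ and a coefficient field. Call a tuple avoiding $T$ *spanned* if its row in (2) is a combination of rows of drawn edges that avoid $T$.

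At least three quarters of all tuples avoid $T$. As long as more than a fraction $\varepsilon$ of these are not spanned, each draw raises the rank with probability at least $\varepsilon/2$. The rank is at most $rN$. By Chernoff's bound, for large $C_1$ this situation persists after $C_1N$ draws with probability at most $e^{-C_1\varepsilon N/16}$.

For large $C_1$, we can take a union bound over all $T$, over $\mathbb R$, and over all $\mathbb F_p$ with $p\le r^{rN}$. Larger primes give the same ranks as $\mathbb R$, by Hadamard's inequality. Thus, with high probability, at most a fraction $\varepsilon$ of the tuples avoiding $T$ is not spanned, in every case.

By averaging, for each $l$ some choice of the other $r-1$ participants is completed to a spanned tuple by all but $\varepsilon N+r\le2\varepsilon N$ nodes of $V_l\setminus T$. Every solution is constant on the set $Q_l$ of these nodes. The product of the $Q_l$ contains at least three quarters of the tuples avoiding $T$, and hence a spanned one. So the constants sum to zero.

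Let $B$ be the set of slots on which some solution vanishing on all $Q_l$ is nonzero. Then

$$\nu(T)\le r-1+|B|,\qquad|B|\le N/(4r).$$

Let $Y$ consist of $T$ and the nodes of the slots in $B$. Call a slot of a node of $Y$ *trapped* if every edge through it contains another node of $Y$. By (2), every slot of $B$ is trapped.

It remains to prove the following with high probability:

(E) Every set $Y$ of size $1\le y\le N/(2r)$ has fewer than $y/(k+1)$ trapped slots.

Indeed, (E) and $y\le|B|+|T|$ give $|B|\le|T|/k$, which is resilience. For $T=\emptyset$ they give $B=\emptyset$ over every coefficient field, which implies phase-identifiability.

*Step 2: proof of (E) for 1).* Put $s=2r(k+1)$. Take $\Delta N=\lceil N\log N+sN\log\log N\rceil$ draws. A slot receives fewer than $s$ of them with probability $O(\Delta^{s-1}e^{-\Delta})=o(1/N)$. So, with high probability, every slot receives at least $s$.

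Suppose that $y<N/\Delta^3$. A draw has two nodes in $Y$ with probability at most $(ry/N)^2$. The probability that some $Y$ of size $y$ receives $2y$ such draws is at most

$$\Big(\frac{erN}{y}\Big)^y\Big(\frac{er^2\Delta y}{2N}\Big)^{2y}=\big(O(1/\Delta)\big)^y.$$

Outside this event, the number of trapped slots is below $2ry/s=y/(k+1)$.

Suppose that $y\ge N/\Delta^3$. Fix $Y$ and $b\ge y/(k+1)$ of its slots. With probability at least $b/(2N)$, a draw passes through one of these slots and meets $Y$ nowhere else. So they are all trapped with probability at most $e^{-\Delta y/(2k+2)}$. There are at most $(2^rerN/y)^y\le(2^rer\Delta^3)^y$ choices of $Y$ and the slots.

In both ranges, the sum over $y$ tends to zero.

*Step 3: proof of (E) for 2).* Take the $C_1N$ draws of Step 1, and add $s'$ independent uniform edges through every slot. Any $b\ge y/(k+1)$ given slots are all trapped with probability at most $(ry/N)^{s'y/(k+1)}$. Since $ry/N\le1/2$, for a large constant $s'$ we have

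$$\sum_y\big(2^rerN/y\big)^y\,(ry/N)^{s'y/(k+1)}\longrightarrow0.$$

The pattern has at most $(C_1+rs')N$ edges. ■

**Remark 2.** The leading term in 1) is optimal for every law that depends on a node parameter. With $(1-\delta)N\log N$ draws, for fixed $\delta>0$, and dedicated roles, with high probability some node of each role is never measured. The order in 2) is optimal for the same reason.

For tensor completion, take dedicated roles and let the nodes of $V_l$ be the values of the $l$th index. In the CP, Tucker, hierarchical Tucker, tensor train and tensor ring formats, an entry is a polynomial in the $r$ slices selected by its indices and in the shared cores. The same is true for any fixed tensor network. This is (1), with the cores collected in $\mu$ and with $d$ independent of $N$.

Therefore, for fixed order and ranks, $N\log N+O(N\log\log N)$ random entries determine, with high probability, a generic real tensor of any such format among all tensors of that format.

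## VII. Conclusion

We showed that sufficient resilience of the linear bias problem implies generic local completeness for every meromorphic law, with any number of participants per measurement. For rational laws, identifiability of phase biases then gives global completeness. For dedicated roles, polynomial biases provide a test that is also necessary, up to a change in the number of parameters.

Three questions remain. The constant $k_0$ has not been optimized. We do not know whether Theorem 2 extends to nodes with several roles. Finally, the results establish identifiability, and provide neither an efficient estimator nor error bounds under noise.
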